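# Universal $G$-invariant Deep Neural Networks with Only Type 2 Signed Permutation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate the densely connected $G$-invariant networks ($G$-DNNs) of Agrawal and Ostrowski when every hidden irreducible signed permutation representation is of type 2. Such a *purely signed* network has no hidden biases and no invariant preactivations. Its only nonlinear operation is to take the absolute value of a function that some symmetry negates. We determine what these networks can approximate, for every finite group $G$ and every input representation. They are universal for positively homogeneous invariant functions if and only if $G$ acts on no irreducible constituent of the input through a group of odd order. In that case three hidden layers suffice, regardless of $G$, and three is optimal. Two suffice for groups generated by involutions, and one suffices exactly when $G$ contains $-I$. With GELU, SiLU or softplus in place of ReLU, the same criterion gives all continuous invariant functions, again with three hidden layers.

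## 1 Introduction

To build an invariant network, one chooses the representations by which its hidden layers transform, and a basic test of the choice is whether it permits universal approximation. For ordinary permutation representations this is well understood. One hidden layer of regular representations is universal (Ravanbakhsh, 2020; Yarotsky, 2022), as are tensor layers of high order followed by a fully connected network (Maron et al., 2019). More generally, a fully connected readout turns separation of points into approximation (Pacini et al., 2025b), although separation alone is not enough (Pacini et al., 2025a). The recent degree-by-degree theory of Shayestehfar (2026) also concerns ordinary permutation representations.

Agrawal and Ostrowski (2022, 2023) showed that ReLU layers can transform by *signed* permutations as well, extending a construction of Cohen and Welling (2017). The irreducible signed permutation representations have two types. Those of type 1 are ordinary permutation representations, while those of type 2 have signs that no signed change of basis removes. The network that Agrawal and Ostrowski (2023) construct for binary multiplication uses only type 2 in its hidden layers, whereas their 3D object classifier mixes the two types. This raises a question: **are the ordinary permutation representations needed at all?**

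The known arguments do not answer it. The regular representation has type 1, and so do the hidden neurons of a fully connected readout. Without type 1, an invariant feature can never enter another nonlinearity. The available features form neither an algebra nor a lattice, so the Stone–Weierstrass theorem does not apply to them.

In this paper, we answer the question for all finite groups. There is one obstruction: type 2 neurons cannot read a constituent of the input on which $G$ acts through a group of odd order. On the rest of the input, three hidden layers are universal (Thm. 10). Two hidden layers fail for a cyclic group of order eight (Thm. 11).

We know of no earlier universality theorem of this kind for general $G$, at any depth. The case $G=\{\pm I\}$ is the classical injectivity of the cosine transform (Schneider, 2014, §3.5; see Bach, 2017, for its use with ReLU), and we rely on it. The sign-equivariant networks of Lim et al. (2023) apply unconstrained networks to invariant features, which is the step forbidden here. Cascades of absolute values of zero-mean filters recall the scattering transform (Mallat, 2012). Our last step uses annihilating measures, following Cybenko (1989). The new work is the group-theoretic separation argument that precedes it.

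Section 2 describes purely signed networks in terms of their features. Section 3 states the separation lemmas and the theorems, Sec. 4 treats examples, and Sec. 5 concludes. All proofs are in the appendices.

## 2 Signed permutation representations

### 2.1 Preliminaries

Let $G$ be a finite group acting orthogonally on $V=\mathbb R^m$. A superscript denotes fixed points, as in $V^G$ or $V^h$. For $s\in G$, let $P_s$ be the orthogonal projection onto $\{x:sx=-x\}$.

A *2-element* is an element whose order is a power of two. Let $N\trianglelefteq G$ be the subgroup generated by the 2-elements. Then $V^N$ is the sum of the irreducible subrepresentations on which $G$ acts through a group of odd order. Let $V_+=(V^N)^\perp$, and let $x_+$ be the projection of $x$ onto $V_+$.

Up to equivalence, every irreducible signed permutation representation (signed perm-irrep) is some $\rho_{HK}$, the representation induced from the character $H\to\{\pm1\}$ with kernel $K$. Its *type* is $|H:K|$ (Agrawal and Ostrowski, 2022).

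We use the latent form of a $G$-DNN (Agrawal and Ostrowski, 2023, Sec. 3.2). Choose signed permutation representations $\rho^{(1)},\dots,\rho^{(\ell)}$. Let $\tau^{(0)}$ be the action on $V$, and let $\tau^{(i)}=|\rho^{(i)}|\oplus\tau^{(i-1)}$, with absolute values taken entrywise. The network computes
$$
a^{(0)}=x,\qquad z^{(i)}=M^{(i)}a^{(i-1)},\qquad
a^{(i)}=\begin{bmatrix}\operatorname{ReLU}(z^{(i)}+b^{(i)})-\tfrac12z^{(i)}\\ a^{(i-1)}\end{bmatrix},
$$
and outputs $\langle w,a^{(\ell)}\rangle+b$. For all $g\in G$, the parameters satisfy
$$
\rho^{(i)}(g)M^{(i)}=M^{(i)}\tau^{(i-1)}(g),\qquad \rho^{(i)}(g)b^{(i)}=b^{(i)},\qquad \tau^{(\ell)}(g)w=w.
$$
We count the $\ell$ hidden layers, so the depth in their convention is $\ell+1$.

### 2.2 Central question

Call a $G$-DNN *purely signed* if each $\rho^{(i)}$ is a direct sum, possibly empty, of type 2 irreps. Multiplicities are unrestricted. A type 2 irrep fixes no nonzero vector, so $b^{(i)}=0$ and the activation is $\frac12|z^{(i)}|$.

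Apart from its output bias, such a network belongs to the space $\mathcal C$ of continuous functions with $f(cx)=cf(x)$ for $c\ge0$. We give $\mathcal C$ the supremum norm on the unit sphere $\mathbb S$. We say that $\ell$ hidden layers are *universal* if every function in $\mathcal C^G$ is a uniform limit, on the unit ball, of purely signed $G$-DNNs with $\ell$ hidden layers. For inputs of unit norm, this covers every continuous invariant function.

Call a function $f$ *$h$-odd* if $f\circ h=-f$, and *odd* if it is $h$-odd for some $h\in G$. Replacing $h$ by an odd power, we can always take $h$ to be a 2-element. Define the feature spaces
$$
\mathcal F_0=\{\text{linear functions}\},\qquad
\mathcal F_{\ell+1}=\mathcal F_\ell+\operatorname{span}\{|f|:f\in\mathcal F_\ell\text{ is odd}\}.
$$
They are stable under $G$ and depend only on the action of $N$.

**Lemma 1.** *The purely signed $G$-DNNs with $\ell$ hidden layers compute exactly the functions in $\mathcal F_\ell^G+\mathbb R$. With an equivariant linear readout, they compute every equivariant map whose coordinates lie in $\mathcal F_\ell$. The irreps $\rho_{\langle h\rangle\langle h^2\rangle}$, for 2-elements $h\ne1$, suffice.*

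The question is therefore whether $\mathcal F_\ell^G$ is dense in $\mathcal C^G$. One obstruction is immediate.

**Proposition 2.** *The space $\mathcal F_\ell$ consists of the functions $f(x_+)+\langle c,x\rangle$, where $c\in V^N$ and $f$ belongs to the $\ell$th feature space of $V_+$.*

There could well be others. For $G=\{\pm I\}$, every odd feature is linear, so layers after the first add nothing. For a cyclic 2-group, no element negates nonzero vectors from two constituents with different kernels. In general, the last hidden layer can combine only features that one and the same group element negates.

## 3 Purely signed $G$-invariant deep neural networks

### 3.1 Separation by odd features

For $h\in G$ of even order $o(h)$, write
$$
x\equiv_{h,\ell}p\quad\text{if } f(x)=f(p)\text{ for every $h$-odd }f\in\mathcal F_\ell .
$$
Our aim is to find, for each $p\neq0$, a single $h$ whose odd features identify $p$.

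For a nonzero vector $u$, let $[u]=\|u\|\,\delta_{\mathbb Ru}$ be the point mass of weight $\|u\|$ at the line through $u$. Let $[0]=0$. Thus $[u]=[u']$ if and only if $u=\pm u'$. The next lemma lets features negated by one element inform those negated by another.

**Lemma 3.** *Let $\Phi=(f_1,\dots,f_n)$ be a tuple of $s$-odd functions in the closure $\overline{\mathcal F}_\ell$.*

*(a) If $\varphi:\mathbb R^n\to\mathbb R$ is continuous, even and positively homogeneous, then $\varphi\circ\Phi\in\overline{\mathcal F}_{\ell+1}$.*

*(b) If $x\equiv_{h,\ell+1}p$, then*
$$
\sum_{k=0}^{o(h)-1}(-1)^k[\Phi(h^kx)]=\sum_{k=0}^{o(h)-1}(-1)^k[\Phi(h^kp)].\tag{1}
$$

Every $h$-odd function is $h^2$-invariant, so at best $p$ is determined modulo $\langle h^2\rangle$. The powers of $h$ already achieve this for the component of $p$ orthogonal to $V^h$.

**Lemma 4.** *Let $h\ne1$ be a 2-element, and write $x_j=P_{h^{2^j}}x$.*

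*(a) If $x\equiv_{h,1}p$, then $x_j\in\langle h^2\rangle p_j$ for each $j$.*

*(b) If $x\equiv_{h,2}p$, then $h^{2k}x-p\in V^h$ for some $k$.*

The component in $V^h$ has to be read through other group elements.

**Lemma 5.** *Let $g\in G$ have even order. Suppose $g^2p=p$, $gy=y$, and $x=p+y\equiv_{g,1}p$. Put $v=(p-gp)/2$. If $s\in G$ satisfies $P_sv\ne0$ and $P_sy\ne0$, then $P_s$ maps $p,gp,x,gx$ into one closed ray from the origin. In particular, every $P_s$ has rank at most one on $\operatorname{span}(v,y)$.*

This rank condition is very restrictive.

**Lemma 6.** *Let $\Gamma$ be a finite orthogonal group on a space $U$, generated by involutions, with $U^\Gamma=0$. Let $\Pi\subseteq U$ be a plane on which every $P_s$, $s\in\Gamma$, has rank at most one. Then $\Pi$ is $\Gamma$-invariant, and $\Gamma$ acts on it as a dihedral group with an odd number $n\ge3$ of mirrors.*

The dihedral exception does occur, and one more layer resolves it. A *chamber* is a connected component of the complement of the mirrors.

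**Lemma 7.** *Let $G$ act on a plane as a dihedral group with an odd number $n\ge3$ of mirrors. Let $h$ act as a reflection, and suppose $hp\ne p$ and $0\ne x-p\in V^h$.*

*(a) If $x\equiv_{h,1}p$, then $x$ and $p$ lie in the closure of one chamber adjacent to the mirror of $h$.*

*(b) We have $x\not\equiv_{h,2}p$.*

For a general group, we split $V$ into subspaces to which Lemma 6 applies. A Sylow argument then finds one $h$ that serves all of them.

**Proposition 8.** *Suppose $V^N=0$. There is an orthogonal decomposition $V=U_1\oplus\dots\oplus U_q$ into $G$-invariant subspaces with the following properties. Let $T(x)$ be the set of $i$ for which the component $x_{(i)}\in U_i$ is nonzero.*

*(a) For every $p\ne0$, some 2-element $h$ moves every nonzero $p_{(i)}$.*

*(b) For any such $h$, if $x\equiv_{h,2}p$, then $x\in\langle h^2\rangle p$ or $T(x)\supsetneq T(p)$.*

### 3.2 Universal architectures

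The following lemma takes the place of a fully connected readout. A *cone* is a subset of $V\setminus\{0\}$ that is closed under positive scaling.

**Lemma 9.** *Let $\mu$ be a finite signed Borel measure on $\mathbb S$ that annihilates $\mathcal F_{\ell+1}$. Let $h$ have even order, and let $Y,Z$ be $h$-invariant Borel cones with $|\mu|(Z\cap\mathbb S)=0$. Suppose that*
$$
p\in Y\ \text{ and }\ x\equiv_{h,\ell}p\quad\Longrightarrow\quad x\in\langle h\rangle p\cup Z .
$$
*Then the average of $\mu$ over $\langle h\rangle$ restricts to zero on $Y\cap\mathbb S$.*

Together with Prop. 8, this gives the main theorem.

**Theorem 10.** *Let $G$ be any finite group acting orthogonally on $V$, and let $\ell\ge3$. The uniform limits on the unit ball of purely signed $G$-DNNs with $\ell$ hidden layers are exactly the functions*
$$
\varphi(x_+)+\langle c,x\rangle+b,
$$
*where $\varphi:V_+\to\mathbb R$ is continuous, positively homogeneous and $G$-invariant, $c\in V^G$, and $b\in\mathbb R$. In particular, the following are equivalent:*

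1. *Purely signed $G$-DNNs of unrestricted depth approximate every function in $\mathcal C^G$.*
2. *Three hidden layers are universal.*
3. *$G$ acts on no irreducible constituent of $V$ through a group of odd order.*

### 3.3 Shallower architectures

Many familiar groups need fewer than three hidden layers, but the general bound cannot be lowered.

**Theorem 11.** *Suppose $V\ne0$ and $V^N=0$.*

*(a) One hidden layer is universal if and only if some element of $G$ acts as $-I$.*

*(b) If the image of $N$ in $\mathrm O(V)$ is generated by involutions, then two hidden layers are universal.*

*(c) If, in addition, this image has no subgroup of index two, then $\mathcal F_2$ is dense in all of $\mathcal C$. Two purely signed hidden layers then approximate every continuous, positively homogeneous, equivariant map from $V$ to any representation of $G$.*

*(d) Let $\mathbb Z_8$ act on $\mathbb C\oplus\mathbb C\oplus\mathbb R$ with generator $(z_1,z_2,r)\mapsto(e^{i\pi/4}z_1,iz_2,-r)$. Then $V^N=0$, but the invariant function*
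$$
f(x)=r\operatorname{Re}(z_1^2z_2)/\|x\|^3
$$
*is orthogonal, in $L^2$ of the unit ball, to every purely signed $G$-DNN with two hidden layers.*

Part (c) applies to every nonabelian finite simple group, since these groups have even order by the Feit–Thompson theorem. In part (d), no width lets two hidden layers improve on the zero function in mean square, while three approximate $f$ uniformly.

### 3.4 Additional remarks

**Smooth activations.** The $G$-DNN construction needs only the identity $\sigma(z)-\sigma(-z)=z$. Other activations with this property remove the restriction to homogeneous functions.

**Theorem 12.** *Replace ReLU by a smooth $\sigma$ with $\sigma(z)-\sigma(-z)=z$ and $\sigma^{(2k)}(0)\ne0$ for all $k\ge1$. Then purely signed $G$-DNNs with three hidden layers are dense in the continuous $G$-invariant functions on every ball centered at the origin if and only if $V^N=0$. Two hidden layers do not suffice in general.*

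GELU, SiLU and softplus qualify. Their even parts are $\frac z2\operatorname{erf}(z/\sqrt2)$, $\frac z2\tanh(z/2)$ and $\log(2\cosh(z/2))$, respectively.

**Concatenated ReLU.** The two outputs of $\operatorname{CReLU}(f)$ (Shang et al., 2016) have the same span as $f$ and $|f|$. A purely signed CReLU layer therefore turns $\mathcal F_\ell$ into $\operatorname{span}\{f,|f|:f\in\mathcal F_\ell\text{ odd}\}$. When $V^N=0$, the odd linear functions span $\mathcal F_0$, so this space equals $\mathcal F_{\ell+1}$. Hence, for $V^N=0$, Thms. 10–11 also hold for purely signed CReLU networks, which have no skip connections.

## 4 Examples

**Example 13.** *For each group below, the last column gives the least number of hidden layers that is universal on $V_+$.*

| Group | Part of the input in $V^N$ | Hidden layers |
|---|---|---|
| Cyclic shifts of $\mathbb R^{2^kq}$, with $q$ odd and $k\ge1$ | component of period $q$ | $\min(k,3)$ |
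| All permutations of $\mathbb R^n$, $n\ge3$ | mean | 2 |
| Even numbers of swaps within $n\ge2$ pairs of coordinates | sum of each pair | 1 for even $n$, 2 for odd $n$ |
| Icosahedral rotations, acting on signals on an invariant spherical mesh | mean over each orbit | 2 |

The third row is the binary multiplication group of Agrawal and Ostrowski (2023). Their one-hot encoding makes the sum of each pair constant, so purely signed networks lose no information on that problem.

The last row is the group $A_5$ of their 3D experiment. Its nontrivial 2-elements form one conjugacy class of involutions. By Lemma 1, a single type 2 irrep suffices, namely the one of degree 30 in their first layer. Once orbit means are subtracted, two layers of copies of this irrep are universal, for equivariant as well as invariant homogeneous targets.

## 5 Conclusion

Ordinary permutation representations are needed for universality only when a constituent of the input carries an action of odd order, or when a ReLU network must fit an inhomogeneous target. Otherwise type 2 irreps suffice, and the worst-case number of hidden layers over all finite groups is exactly three.

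The results are qualitative. We give no bounds on width, and we do not claim that purely signed networks are as efficient as mixed ones. It also remains to determine exactly which representations need the third layer, and which equivariant maps can be approximated outside the setting of Thm. 11(c).

## Appendix A. Signed permutation representations

For $h$ of even order, let
$$
A_hf=\frac1{o(h)}\sum_{k=0}^{o(h)-1}(-1)^kf\circ h^k .
$$
This is a continuous projection onto the $h$-odd functions, and it preserves $\mathcal F_\ell$. Thus every $h$-odd element of $\overline{\mathcal F}_\ell$ is a limit of $h$-odd elements of $\mathcal F_\ell$.

We will also use a **projection principle**. Let $U\subseteq V$ be invariant under a subgroup $G'$. By induction on $\ell$, a feature of $(G',U)$ composed with the orthogonal projection onto $U$ is a feature of $(G,V)$ with the same $\ell$. So if $h\in G'$ and $x\equiv_{h,\ell}p$, then the projections of $x$ and $p$ satisfy the same relation in $(G',U)$.

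**Proof of Lemma 1.** Each preactivation coordinate in a type 2 irrep $\rho_{HK}$ is negated by a conjugate of an element of $H\setminus K$. By induction, the coordinates of $a^{(\ell)}$ lie in $\mathcal F_\ell$.

Conversely, we show by induction that any finite subset of $\mathcal F_i$ lies in the span of the coordinates of $a^{(i)}$ for some purely signed network. It suffices to realize a nonzero $h$-odd function $f=\langle w,a^{(i)}\rangle$, with $h$ a 2-element, as a preactivation in the next layer. Finitely many such functions can then be stacked.

Write $\tau=\tau^{(i)}$. Replacing $w$ by $o(h)^{-1}\sum_k(-1)^k\tau(h^{-k})w$ leaves $f$ unchanged and gives $\tau(h)w=-w$. Let $g_1=1,g_2,\dots$ be a transversal of $G/\langle h\rangle$. The map $e_j\mapsto\tau(g_j)w$ intertwines $\rho_{\langle h\rangle\langle h^2\rangle}$ with $\tau$. Its transpose is an allowed weight matrix, and the first preactivation is $f$.

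Finally, averaging the readout over $G$ makes it invariant or equivariant, without changing an output that already has this property. ∎

**Proof of Prop. 2.** The claim holds for $\ell=0$. Suppose it holds for $\ell$. For a 2-element $h\neq1$, the operator $A_h$ kills $\langle c,x\rangle$ when $c\in V^N$. So the odd elements of $\mathcal F_\ell$ are exactly the odd features of $V_+$, evaluated at $x_+$. The claim follows for $\ell+1$. ∎

## Appendix B. Purely signed $G$-invariant deep neural networks

### B.1 Separation by odd features

**Proof of Lemma 3.** (a) An even finite signed measure $\nu$ on the unit sphere of $\mathbb R^n$ is zero if $\int|\langle w,u\rangle|\,d\nu(u)=0$ for all $w$ (Schneider, 2014, §3.5). By duality, the functions $|\langle w,\cdot\rangle|$ span a dense subspace of the even continuous homogeneous functions. Each $\langle w,\Phi\rangle$ is a limit of odd elements of $\mathcal F_\ell$, so $|\langle w,\Phi\rangle|\in\overline{\mathcal F}_{\ell+1}$.

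(b) By (a), $A_h(\varphi\circ\Phi)$ has the same value at $x$ and $p$. Only finitely many lines occur in (1). Choose $\varphi$ equal to the norm on one of them and to zero on the others. ∎

**Proof of Lemma 4.** The space $V$ is the orthogonal sum of $V^h$ and the ranges $E_j$ of the $P_{h^{2^j}}$. A nonzero $u\in E_j$ has an $h$-orbit of length $2^{j+1}$, and therefore
$$
h^ku\in\mathbb Ru\iff 2^j\mid k.\tag{2}
$$

(a) Linear features give $x_0=p_0$. For $j\ge1$, apply (1) with $\Phi(x)=x_j$. By (2), terms of even and odd index lie on different lines, so nothing cancels. Comparing positive parts gives $x_j=\pm h^{2k}p_j$ for some $k$. On $E_j$, negation is the action of $h^{2^j}\in\langle h^2\rangle$.

(b) If all $p_j$ vanish, use (a). Otherwise let $J$ be the largest index with $p_J\ne0$. Replacing $x$ by some $h^{2k}x$, we may assume $x_J=p_J$. By (a), $x_j=p_j$ for $j=0$ and for $j>J$.

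Let $1\le j<J$ and $s=h^{2^j}$. Choose an even continuous homogeneous $\varphi$ on $E_J$ that equals one at $p_J$ and vanishes on the other lines through its $h$-orbit. By (2), $A_s\varphi(h^kp_J)=0$ unless $2^j\mid k$. Also $A_s\varphi(p_J)>0$, because the nonzero terms of this average have indices divisible by the even number $2^{J-j}$. Put
$$
c(x)=A_s\varphi(x_J)/A_s\varphi(p_J).
$$
By Lemma 3(a), this is an $s$-odd element of $\overline{\mathcal F}_1$.

Apply (1) to $\Phi(x)=(c(x),x_j)$, and keep only the lines with nonzero first coordinate. The surviving indices are the multiples of $2^j$, which are even. Each contributes $[(1,x_j)]$ on the left and $[(1,p_j)]$ on the right. Hence $x_j=p_j$. ∎

**Proof of Lemma 5.** Put $b=P_sv$, $a=P_s(p-v)$ and $a'=a+P_sy$. By assumption, $b\ne0$ and $a\ne a'$. Equation (1), for $g$ and $\Phi=P_s$, reads
$$
[a+b]-[a-b]=[a'+b]-[a'-b].
$$
Suppose $a\notin\mathbb Rb$. Then $a\pm b$ lie on different lines, so $a'+b=\pm(a+b)$ and $a'-b=\pm(a-b)$. Both signs must be negative since $a\ne a'$, and subtraction gives $b=0$. This is a contradiction.

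Thus $a=\theta b$, and likewise $a'=\theta'b$. The equation becomes
$$
|\theta+1|-|\theta-1|=|\theta'+1|-|\theta'-1|.
$$
Since $\theta\ne\theta'$, both are at least $1$ or both are at most $-1$. So the four images $(\theta\pm1)b$ and $(\theta'\pm1)b$ lie on one closed ray, and $P_sy\in\mathbb RP_sv$. For all other $s$, one of $P_sv$ and $P_sy$ is zero. ∎

**Proof of Lemma 6.** Call an involution $s\in\Gamma$ *active* if it does not fix $\Pi$ pointwise. Then $P_s\Pi$ is a line. Let the *root* $\alpha_s$ be a unit vector spanning it, so that
$$
P_sz=\langle z,\alpha_s\rangle\alpha_s\qquad(z\in\Pi).
$$
Call active involutions $s,u$ *transverse* if the projections of $\alpha_s,\alpha_u$ onto $\Pi$ are independent. Since no nonzero vector of $\Pi$ is $\Gamma$-fixed, active involutions exist and each has a transverse partner.

*Step 1: If $s,u$ are transverse, then $P_s\alpha_u\in\mathbb R\alpha_s$ and $\langle\alpha_s,\alpha_u\rangle\ne0$.*

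Choose $y,z\in\Pi$ with $uy=y$, $P_sy=\alpha_s$, $sz=z$ and $P_uz=\alpha_u$. The map $P_{usu}=uP_su$ has rank at most one on $\Pi$, while
$$
P_suy=\alpha_s,\qquad P_suz=-2P_s\alpha_u .
$$
This proves the first claim. By symmetry, $s$ and $u$ both act as reflections on $\operatorname{span}(\alpha_s,\alpha_u)$. The projection of $\Pi$ onto this plane is surjective. If the roots were orthogonal, $su$ would negate the plane, and $P_{su}$ would have rank two on $\Pi$.

*Step 2: We have $P_s\alpha_u\in\mathbb R\alpha_s$ for all active $s,u$.*

If $s,u$ are not transverse, choose $w$ transverse to both. By Step 1, $u\alpha_w=\alpha_w-c\alpha_u$ with $c\ne0$, and
$$
P_{uwu}\Pi\subseteq uP_w(\Pi+\mathbb R\alpha_u)=\mathbb Ru\alpha_w .
$$
The vector $u\alpha_w$ is negated by $uwu$, and its projection onto $\Pi$ is independent of that of $\alpha_s$. So $uwu$ is active, has root $\pm u\alpha_w$, and is transverse to $s$. Since $\alpha_u\in\operatorname{span}(\alpha_w,u\alpha_w)$, Step 1 gives the claim.

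*Step 3: All roots lie in one plane.*

Fix transverse $u,w$, and let $Q=\operatorname{span}(\alpha_u,\alpha_w)$. Suppose some root $\alpha_s$ is not in $Q$. By Step 2, $s,u,w$ act as reflections on the three-dimensional space $Q'=Q+\mathbb R\alpha_s$. The involution $s$ is transverse to $u$ or to $w$. By Step 1, the nonorthogonality graph of the three roots is therefore connected, so the reflection group they generate is irreducible.

This group is of type $A_3$, $B_3$ or $H_3$ (Humphreys, 1990, Ch. 2). Each of these contains two reflections with orthogonal roots, and hence a half-turn. By irreducibility, the axes of the conjugates of this half-turn span $Q'$. Some conjugate $\gamma$ therefore has its axis outside the projection of $\Pi$ onto $Q'$, which is a plane. Then $P_\gamma$ has rank two on $\Pi$, a contradiction.

*Step 4: We have $\Pi=Q$.*

Active involutions preserve $Q$ by Steps 2–3. An inactive involution $e$ sends $\alpha_s$ to $\pm\alpha_{ese}$. Thus $Q$ is $\Gamma$-invariant. Every involution moves each vector of $\Pi$ by an element of $Q$, so the projection of $\Pi$ onto $Q^\perp$ is $\Gamma$-fixed and hence zero.

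On $\Pi=Q$, the group $\Gamma$ contains two distinct reflections and does not contain $-I$. It is therefore dihedral with an odd number $n\ge3$ of mirrors. ∎

**Proof of Lemma 7.** Put $y=x-p$ and $v=P_hp=P_hx$.

(a) As $n$ is odd, no two mirrors are perpendicular. So every reflection $s$ other than $h$ has $P_sv\ne0$ and $P_sy\ne0$. By Lemma 5, the points $p,hp,x,hx$ lie in one closed sector cut out by the other $n-1$ mirrors.

This sector contains the distinct midpoints $p-v$ and $x-v$, which lie on the mirror of $h$. It is therefore the union of two closed chambers adjacent to that mirror. Finally, $p$ and $x$ lie strictly on the same side of the mirror.

(b) Suppose $x\equiv_{h,2}p$, and let $C$ be the chamber from (a). The line through $p$ and $x$ is parallel to one wall of $C$ and meets the boundary of $C$ only once. Exchanging the two points if necessary, assume $p\in C$.

Choose $s\in G$ with $sC=-C$. Since $-I$ is not in the group, $s$ acts as the reflection whose mirror is perpendicular to the bisector of $C$. That mirror is not adjacent to $C$. If $u\equiv_{s,1}p$, then linear features give $u-p\in V^s$, and (a) gives $u=p$.

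We now build a tuple $\Phi$ of $s$-odd functions in $\mathcal F_1$, starting with $P_s$. For each $u\in\{hp,x,hx\}$ with $P_su\ne0$, some positive multiple $u'$ of $u$ or $su$ has $P_su'=P_sp$. If $u'\ne p$, append a function that separates $u'$ from $p$. For these three points $u$, it follows that $\Phi(u)$ is a nonzero multiple of $\Phi(p)$ only if $u$ is a positive multiple of $p$ or $sp$.

Equation (1) says
$$
[\Phi(x)]-[\Phi(hx)]=[\Phi(p)]-[\Phi(hp)].
$$
The points $hp,hx$ lie outside $C\cup(-C)$, so they put no mass on the line $\mathbb R\Phi(p)$. Hence $\Phi(x)=\pm\Phi(p)$. As $x\notin-C$, it is a positive multiple of $p$. Then $P_hx=P_hp\ne0$ forces $x=p$, a contradiction. ∎

**Proof of Prop. 8.** Set $V_1=V$. Given a $G$-invariant subspace $V_i\ne0$, let $N_i\trianglelefteq G$ be generated by the 2-elements whose squares act trivially on $V_i$. Put
$$
V_{i+1}=V_i^{N_i},\qquad U_i=V_i\cap V_{i+1}^\perp .
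$$
Since $V^N=0$, some 2-element acts nontrivially on $V_i$, and a power of it acts as an involution. So $U_i\ne0$ and the process terminates. The group $N_i$ acts trivially on $U_j$ for $j>i$. Its image on $U_i$ is generated by involutions and fixes no nonzero vector.

(a) Start with $h=1$ and treat $i=q,\dots,1$ in turn. Suppose the 2-element $h$ moves the nonzero $p_{(j)}$ with $j>i$, and suppose $p_{(i)}\ne0$. Choose a 2-element $e\in N_i$ that moves $p_{(i)}$, and a Sylow 2-subgroup $S$ of $\langle h\rangle N_i$ containing $e$.

The quotient $\langle h\rangle N_i/N_i$ is a 2-group, so $S$ contains some $h'\in hN_i$. Both $h'$ and $h'e$ are 2-elements that act as $h$ on every $U_j$ with $j>i$. They cannot both fix $p_{(i)}$. Replace $h$ by one that moves it.

(b) By Lemma 4(b), we may replace $x$ by some $h^{2k}x$ and assume $y=x-p\in V^h$. It suffices to prove $y_{(i)}=0$ for each $i\in T(p)$, since then $x=p$ or $T(x)\supsetneq T(p)$. By the projection principle we may work in $U_i$, and we drop the subscript $(i)$.

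Let the $h$-orbit of $p$ have length $2^{j+1}$. Put $g=h^{2^j}$ and $v=P_gp=P_gx\ne0$. We claim that $x\equiv_{g,1}p$. This is given if $j=0$. If $j\ge1$, let $f\in\mathcal F_1$ be $g$-odd and apply (1) to $\Phi=(P_g,f)$. Keep only the lines whose first component spans $\mathbb Rv$. By (2), the surviving indices are the multiples of $2^j$. We obtain $[(v,f(x))]=[(v,f(p))]$, so $f(x)=f(p)$.

Suppose $y\ne0$. Then $\Pi=\operatorname{span}(v,y)$ is a plane, because $v\perp y$. By Lemmas 5–6, $N_i$ preserves $\Pi$ and acts on it as a dihedral group with at least three mirrors. In particular, $\Pi=\operatorname{span}(N_iy)$. Since $h$ normalizes $N_i$ and fixes $y$, it preserves $\Pi$. It moves $v$, so it acts on $\Pi$ as a reflection, and $v=P_hp$.

By Lemma 5, no element of $G$ acts as $-I$ on $\Pi$. The stabilizer of $\Pi$ in $G$ therefore also acts as a dihedral group with an odd number of mirrors. The projections of $x$ and $p$ onto $\Pi$ differ by $y$, are moved by $h$, and satisfy $\equiv_{h,2}$. This contradicts Lemma 7(b). ∎

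### B.2 Universal architectures

**Proof of Lemma 9.** Choose $h$-odd $f_1,f_2,\ldots\in\mathcal F_\ell$ whose span is dense among the $h$-odd elements, with $\sum_i\|f_i\|^2<\infty$. Put
$$
\Phi=(f_i)_i,\qquad R=\Big(\sum_if_i^2\Big)^{1/2}.
$$
The function $R$ is continuous and $h$-invariant. It is positive on $Y$, since the hypothesis excludes $0\equiv_{h,\ell}p$ for $p\in Y$. On $\mathbb S'=\{x\in\mathbb S:R(x)>0\}$, define the continuous map
$$
e=(f_if_j/R^2)_{i,j}:\ \mathbb S'\to[-1,1]^{\mathbb N\times\mathbb N}.
$$

Let $Q$ be a polynomial in finitely many coordinates of this cube, and let $R_n=(\sum_{i\le n}f_i^2)^{1/2}$. For large $n$, the function $R_n\,Q\big((f_if_j/R_n^2)_{i,j}\big)$, extended by zero where $R_n=0$, is an even continuous homogeneous function of $f_1,\dots,f_n$. By Lemma 3(a), $\mu$ annihilates it. Dominated convergence gives
$$
\int_{\mathbb S'}R\,Q(e)\,d\mu=0.
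$$
Polynomials are dense in the continuous functions on the cube, so the pushforward $e_*(R\mu)$ is zero.

Suppose $p\in Y\cap\mathbb S$ and $e(x)=e(p)$. Then $\Phi(x)=\pm c\,\Phi(p)$ with $c>0$, so $x\equiv_{h,\ell}cp$ or $x\equiv_{h,\ell}c\,hp$. By the hypothesis and $\|x\|=\|p\|$, we get $x\in\langle h\rangle p\cup Z$.

For a compact $h$-invariant set $B\subseteq Y\cap\mathbb S$, the set $e^{-1}(e(B))$ thus differs from $B$ by a $|\mu|$-null set. Hence $\int_BR\,d\mu=0$. By inner regularity, this holds for all $h$-invariant Borel sets $B\subseteq Y\cap\mathbb S$. So the $\langle h\rangle$-average of $R\mu$ vanishes on $Y\cap\mathbb S$. Dividing by the positive invariant function $R$ proves the claim. ∎

**Proof of Thm. 10.** The displayed functions form a closed space. By Lemma 1 and Prop. 2, this space contains every network, and it remains to show that $\mathcal F_3^G$ is dense in $\mathcal C^G$ when $V^N=0$.

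If it is not dense, the Hahn–Banach theorem and averaging over $G$ give a nonzero $G$-invariant measure $\mu$ on $\mathbb S$ that annihilates $\mathcal F_3$. We show by downward induction on $k\geq1$ that $\mu$ vanishes on the points with $|T(x)|=k$. For each 2-element $h\ne1$, put
$$
Z=\{x:|T(x)|>k\},\qquad Y_h=\{p:|T(p)|=k,\ hp_{(i)}\ne p_{(i)}\text{ for all }i\in T(p)\}.
$$
By Prop. 8(b) and the induction hypothesis, Lemma 9 applies with $\ell=2$. As $\mu$ is invariant, it vanishes on $Y_h$. By Prop. 8(a), these finitely many sets cover all points with $|T(x)|=k$. Hence $\mu=0$, a contradiction.

For the equivalences, note that every displayed function is affine on $V^N$. If $V^N\ne0$, the invariant function $\|x\|$ is not. ∎

### B.3 Shallower architectures

**Proof of Thm. 11.** (a) If some element acts as $-I$, then every invariant function is even. Lemma 3(a) and averaging give universality.

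Otherwise we use an annihilating differential operator, as Pacini et al. (2025a) do for ordinary layers. For each $s\in G$, choose $0\ne w_s\in\ker P_s$. Every element of $\mathcal F_1$ is a linear function plus a sum of functions of the vectors $P_sx$. So $D=\Delta\prod_s\partial_{w_s}$ annihilates $\overline{\mathcal F}_1$ in the sense of distributions. However, $D\|x\|\ne0$: the symbol of $D$ is a nonzero polynomial, and away from the origin the Fourier transform of $\|x\|$ is a nonzero multiple of $\|\xi\|^{-m-1}$.

(b) Density among $N$-invariant functions implies density among $G$-invariant ones by averaging. So assume that $G$ is an orthogonal group generated by involutions. Call an invariant plane *exceptional* if $G$ acts on it as in Lemma 7. A nonzero point lies in at most one exceptional plane, the span of its orbit.

*Claim.* Let $t$ be an involution with $tp\ne p$, and suppose $x\ne p$ and $x\equiv_{t,1}p$. Then $x$ and $p$ lie in an exceptional plane, in the closure of one chamber adjacent to the mirror of $t$.

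Linear features show that $t$ fixes $y=x-p$. With $v=P_tp$, Lemmas 5–6 show that $\Pi=\operatorname{span}(v,y)$ is exceptional. Let $p'$ be the component of $p$ in $\Pi^\perp$. If $s$ acts on $\Pi$ as a reflection different from $t$, then Lemma 5 gives $P_sp\in\mathbb RP_sv\subseteq\Pi$, so $P_sp'=0$.

Some conjugate $s_0$ of $t$ is such an element. Being an involution, it fixes $p'$. If $s$ acts on $\Pi$ as $t$ does, then $s_0ss_0$ acts as a different reflection, so again $P_sp'=0$. All remaining $s$ act on $\Pi$ as rotations of odd order and have $P_sv=0$.

If $p'\ne0$, Lemma 6 would thus make the plane $\operatorname{span}(v,p')$ invariant. It would contain $\operatorname{span}(Gv)=\Pi$, which is impossible. So $p,x\in\Pi$, and Lemma 7(a) proves the claim.

Now let $\mu$ be a $G$-invariant measure annihilating $\mathcal F_2$. Let $L$ be the set of nonzero points on mirrors of exceptional planes. We apply Lemma 9 twice, to cones that are semialgebraic and hence Borel.

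First take $Z=\emptyset$. Let $Y_t$ consist of the points moved by $t$ that lie in no closed chamber adjacent to the mirror of $t$ in an exceptional plane. By the claim, $\mu$ vanishes on $Y_t$. These sets cover every nonzero point outside $L$. Indeed, a point in no exceptional plane is moved by some involution. For a point in a chamber $C$, take an involution $t$ with $tC=-C$, which exists because all reflections of that plane are conjugate.

Next take $Z=V\setminus(L\cup\{0\})$ and $Y=L\setminus V^t$. If $p\in Y$ and $p\ne x\equiv_{t,1}p$, then the line through $p$ and $x$ meets the boundary of the chamber in the claim only at $p$. So $x\in Z$, and Lemma 9 shows that $\mu$ vanishes on $Y$. These sets cover $L$, and hence $\mu=0$.

(c) Again replace $G$ by the image of $N$. There are no exceptional planes, since the determinant on one would give a subgroup of index two. Let $\mu$ be any measure on $\mathbb S$ annihilating $\mathcal F_2$. By the claim and Lemma 9, $\mu+t_*\mu=0$ off $V^t$ for every involution $t$.

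Let $\psi$ be the density of $\mu$ with respect to the invariant measure $\sum_gg_*|\mu|$. On almost every orbit, $\psi(tx)=-\psi(x)$ whenever an involution $t$ moves $x$. Join each such pair $x,tx$ by an edge. The resulting graph on the orbit is connected, has an edge, and is preserved by $G$.

If $\psi$ were nonzero on the orbit, its sign would give the unique bipartition of this graph. An involution exchanges the two sides, so $G$ would have a subgroup of index two. Thus $\mu=0$, and $\mathcal F_2$ is dense in $\mathcal C$. For an equivariant target, approximate its coordinates, average over the original group, and apply Lemma 1.

(d) Let $g$ be the generator. The linear functions negated by $g^4$, by $g^{\pm2}$, and by odd powers of $g$ depend only on $z_1$, on $z_2$, and on $r$, respectively. So every element of $\mathcal F_1$ has the form
$$
\varphi_1(z_1)+\varphi_2(z_2)+\varphi_3(r).
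$$
Apply $A_h$ term by term. If $1\ne h\in\langle g^2\rangle$, the result does not depend on $r$. If $h$ generates the group, then $A_h\varphi_2$ is $g^2$-invariant, so the result is even in $z_2$.

Thus $\mathcal F_2+\mathbb R$ is spanned by functions that are each invariant under $r\mapsto-r$ or under $z_2\mapsto-z_2$. Both maps preserve Lebesgue measure on the ball and negate $f$. Finally, $f$ is invariant because $g$ negates both $r$ and $z_1^2z_2$. ∎

### B.4 Additional remarks

**Proof of Thm. 12.** The activation is now the even function $\eta(z)=\sigma(z)-z/2$. On a fixed closed ball, define $\mathcal F^\sigma_\ell$ like $\mathcal F_\ell$, starting from the affine functions and using $\eta\circ f$ in place of $|f|$. Since $A_h$ kills constants, the proof of Lemma 1 shows that the networks compute exactly $(\mathcal F^\sigma_\ell)^G$. The proofs of Prop. 2 and Thm. 11(d) also apply. They show that $V^N=0$ is necessary and that two hidden layers can fail.

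Suppose $V^N=0$. Differentiating $\eta(c\langle w,u\rangle)$ repeatedly at $c=0$, as in Pinkus (1999), shows that the closed span of the constants and the functions $\eta(\langle w,\cdot\rangle)$ contains every $\langle w,\cdot\rangle^{2k}$. On a symmetric compact set, it therefore contains every even continuous function. So Lemma 3(a) holds for $\mathcal F^\sigma$ without the homogeneity assumption. Taking $\varphi=|\cdot|$ and inducting gives $\mathcal F_2\subseteq\overline{\mathcal F^\sigma_2}$.

Let $\mu$ be a $G$-invariant measure on the ball that annihilates $\mathcal F^\sigma_3$. Repeat the proof of Lemma 9 with the same functions $f_i\in\mathcal F_2$, but with $e=(f_if_j)_{i,j}$ and without the weight $R$. Every polynomial in $e$ lies in $\overline{\mathcal F^\sigma_3}$, so $e_*\mu=0$. Moreover, $e(x)=e(p)$ implies $x\equiv_{h,2}p$ or $x\equiv_{h,2}hp$.

The conclusion of Lemma 9 therefore holds on the ball. The induction in the proof of Thm. 10 shows that $\mu$ is concentrated at the origin. Since it annihilates constants, it is zero. ∎

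## Appendix C. Examples

**Proof of Ex. 13.** For cyclic shifts, $N$ is generated by the shift $h$ through $q$ positions. It has order $2^k$, and $V^N$ consists of the signals of period $q$.

- If $k=1$, then $h=-I$ on $V_+$.
- If $k=2$, then $V_+=E_0\oplus E_1$ in the notation of the proof of Lemma 4. Both summands are nonzero, so no element acts as $-I$. Since $h^2$ fixes $E_0$, Lemma 4(a) shows that $x\equiv_{h,1}p$ implies $x\in\langle h^2\rangle p$. Lemma 9 gives universality with two hidden layers.
- If $k\ge3$, then $V_+$ contains the representation of Thm. 11(d). Universality passes to invariant subspaces, because features restrict to features and targets extend by projection. So three hidden layers are needed, and they suffice by Thm. 10.

The other three groups are generated by involutions, so $N=G$ and Thm. 11(a)–(b) apply. The groups $S_n$ for $n\ge3$ and $A_5$ have trivial center and act faithfully on $V_+$, so no element acts as $-I$. The binary multiplication group acts on $V_+\cong\mathbb R^n$ by even numbers of sign changes, so it contains $-I$ exactly when $n$ is even. ∎
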